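\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A note on link strategyproof rationing in a general network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents on a non-bipartite network each wish to exchange several units of a good with compatible partners. We ask which Pareto optimal mechanisms make it a dominant strategy to report these partners truthfully, when an agent may both hide links and invent them. The egalitarian mechanism does not. For divisible goods, we show that equalizing \emph{losses} instead of gains does, on every network and for all link capacities. If links are uncapacitated and unwanted units can be discarded for free, equal losses is the only Pareto optimal, consistent and link strategyproof allocation rule; no fairness axiom is assumed. Peaks and links can both be elicited by a Pareto optimal mechanism if and only if an unwanted unit costs at least as much as a wanted unit is worth. For indivisible goods, if all links have the same finite positive capacity, no Pareto optimal mechanism is link strategyproof. This holds even with lotteries, and for every finite cost of unwanted units. With unit capacities and free disposal, eight agents suffice. Without capacities, we prove the same impossibility for consistent mechanisms.
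\end{abstract}

\section{Introduction}

A clearinghouse that works without money usually learns who can trade with whom from the participants themselves. In the best understood models it can trust what it hears. Bogomolnaia and Moulin~\cite{bm} give efficient, fair and strategyproof mechanisms for two-sided markets in which each agent wants one acceptable partner. Roth, S\"onmez and \"Unver~\cite{rsu} drop the assumption that there are two sides. Bochet et al.~\cite{bims} keep the two sides but allow arbitrary quantities of a divisible good. Their egalitarian mechanism elicits both the desired quantities (the peaks) and the links, and it also resists misreports of links by coalitions drawn from one side~\cite{cs}.

Chandramouli and Sethuraman~\cite{note} combine the two extensions. They study arbitrary quantities on arbitrary graphs, and construct egalitarian mechanisms for divisible and for indivisible goods by reduction to a bipartite network. Such a reduction carries over the feasible allocations. It need not carry over the incentives, because in a general network an agent can offer to trade with his own competitor.

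Suppose that $v$ and $q$, with peaks $2$ and $1$, compete for the single unit of an agent $a$. Agent $q$ would accept $v$ as a partner, but $v$ has no use for $q$. The egalitarian allocation gives $v$ and $q$ half a unit each. If $v$ declares $q$ acceptable, the only Pareto optimal outcome has $v$ trade one unit with $q$ and one with $a$. He discards the first and has doubled what he gets from $a$. With indivisible goods an agent can also gain by merely hiding a link (Section~\ref{s:model2}), so the link strategyproofness asserted in Theorem~2 of~\cite{note} fails for a single agent. This raises the question of the present note: \emph{which Pareto optimal mechanisms on a general network, if any, are link strategyproof?} Two lines of work are related to our answer.

\begin{itemize}
\item \textbf{Connection to claims problems}: Equal losses is a classical way to divide one resource~\cite{am}. Moulin and Sethuraman~\cite{ms} study its consistent extensions to bipartite networks. On a bipartite graph, minimizing the sum of squared losses is essentially the balanced flow problem of Devanur et al.~\cite{dpsv}, and the local optimality conditions we use are adapted from theirs. So the rule itself is familiar. What is new is that on general networks incentives single it out. The passage from three agents to many follows the standard use of consistency and its converse~\cite{thomson}.

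\item \textbf{Connection to strategyproof matching}: Efficiency and truthfulness are known to conflict when an agent controls several vertices~\cite{afkp}, owns an arbitrary set of edges~\cite{ckkm}, or values only a complete bundle~\cite{aziz}. In our model an agent is one vertex and simply counts units. This is the setting of the positive result of~\cite{rsu}, with larger peaks.
\end{itemize}

\noindent\textbf{Our Contributions}: Let $\theta\ge 0$ be the cost of a unit traded with an incompatible partner, a compatible unit being worth $1$. For divisible goods we prove the following.
\begin{itemize}
\item Equal losses is Pareto optimal, consistent and link strategyproof, for all capacities and all $\theta$ (Theorem~\ref{t:sp}).
\item For $\theta=0$ and uncapacitated links, these three properties determine the allocation (Theorem~\ref{t:char}).
\item A Pareto optimal mechanism that is both peak and link strategyproof exists if and only if $\theta\ge1$ (Theorem~\ref{t:peak}).
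\end{itemize}
For indivisible goods we prove two impossibilities, for lotteries and for every $\theta$.
\begin{itemize}
\item For each finite common capacity $U\ge1$, no mechanism is Pareto optimal and link strategyproof (Theorem~\ref{t:cap}).
\item For uncapacitated links, no mechanism is Pareto optimal, consistent and link strategyproof, even if agents can only hide links (Theorem~\ref{t:uncap}).
\end{itemize}

After the definitions, Section~\ref{s:model1} treats divisible goods and Section~\ref{s:model2} indivisible goods. Section~\ref{s:concl} records what remains open.

\section*{Definitions}

A \emph{problem} has a finite set $N$ of agents, drawn from the positive integers. Agent $i$ has a peak $b_i\ge0$ and a list $A_i\subseteq N\setminus\{i\}$ of compatible partners. Each pair of agents has a publicly known capacity $u_{ij}=u_{ji}\in[0,\infty]$, and the problem is \emph{uncapacitated} if all of these are infinite. The pair $ij$ is a \emph{link} if $j\in A_i$ and $i\in A_j$. We write $E$ for the set of links.

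An \emph{exchange} is a family $f_{ij}=f_{ji}\in[0,u_{ij}]$ that vanishes outside $E$ and satisfies
\[
x_i(f):=\sum_j f_{ij}\le b_i\qquad\text{for all } i\in N.
\]
We call $x_i$ the \emph{allocation} of $i$ and $s_i=b_i-x_i$ his \emph{loss}. For divisible goods, a \emph{mechanism} selects an exchange for each problem. For indivisible goods, the peaks and finite capacities are integers, and a mechanism selects a lottery over integral exchanges. A mechanism may depend on the lists in any way, not only through $E$.

\medskip
\noindent\underline{\textbf{Pareto Optimality:}} An exchange is Pareto optimal if no other exchange gives every agent at least as much and some agent more. For indivisible goods only integral exchanges are compared. A mechanism is Pareto optimal if every exchange it selects with positive probability is.

\medskip
\noindent\underline{\textbf{Link Strategyproofness:}} Fix a real number $\theta\ge0$. An agent whose true list is $A_i$ has utility
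\[
\sum_{j\in A_i}f_{ij}-\theta\sum_{j\notin A_i}f_{ij}.
\]
The case $\theta=0$ is free disposal, and it is the accounting used in the proof of Theorem~2 of~\cite{note}. A mechanism is link strategyproof if, in every problem, no agent can raise his (expected) utility by reporting another list $A_i'\subseteq N\setminus\{i\}$. He \emph{only hides links} if $A_i'\subseteq A_i$.

\medskip
\noindent\underline{\textbf{Peak Strategyproofness:}} A mechanism for divisible goods is peak strategyproof if no agent with single-peaked preferences over his allocation gains by misreporting his peak, the lists being fixed. If $x_i<b_i$, any amount above $x_i$ is preferred to $x_i$ by some single-peaked preference with peak $b_i$. So the condition says exactly that whenever $x_i<b_i$, no other reported peak gives $i$ more than $x_i$.

\medskip
\noindent\underline{\textbf{Consistency:}} Suppose that $f$ is selected and a set $K$ of agents leaves with its trades. The \emph{reduced problem} has agents $N\setminus K$, peaks $b_i-\sum_{k\in K}f_{ik}$, lists $A_i\setminus K$ and the same capacities. A mechanism is consistent if, in every such reduced problem, it gives the remaining agents the same losses as before. For lotteries, in the spirit of~\cite{chambers}, we condition on any realization of the trades of $K$ that has positive probability. The conditional distribution of the remaining losses must equal the distribution of losses in the reduced problem.

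\section{Model 1: Divisible goods}
\label{s:model1}

\subsection*{\underline{Allocation Rules}}

An \emph{equal losses mechanism} selects in each problem an exchange that minimizes $\sum_i s_i^2$. The exchanges form a polytope, so a minimizer exists, and its losses are unique by strict convexity. Our results hold however the minimizer is chosen.

Call an exchange $f$ \emph{balanced} if the following hold for every ordered pair $(i,a)$ with $ia\in E$ and $f_{ia}<u_{ia}$:
\begin{itemize}
\item[(B1)] $s_i=0$ or $s_a=0$;
\item[(B2)] $s_i\le s_k$ for every $k$ with $f_{ak}>0$.
\end{itemize}
We first record a counting argument that will be used twice.

\begin{lemma}\label{l:count}
Let $f,g$ be exchanges in the same problem, and let $R,T\subseteq N$ satisfy:
\begin{itemize}
\item[(i)] $g_{ia}\le f_{ia}$ for $i\in R$, $a\notin T$;
\item[(ii)] $g_{ak}\ge f_{ak}$ for $a\in T$, $k\notin R$;
\item[(iii)] $x_a(f)=b_a$ for $a\in T$.
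\end{itemize}
Then $\sum_{i\in R}x_i(g)\le\sum_{i\in R}x_i(f)$.
\end{lemma}

\begin{proof}
Using (i), (ii) and (iii) in turn,
\[
\sum_{i\in R}\sum_{a\in N}(g_{ia}-f_{ia})
\le\sum_{a\in T}\sum_{i\in R}(g_{ia}-f_{ia})
\le\sum_{a\in T}\bigl(x_a(g)-x_a(f)\bigr)\le0. \qedhere
\]
\end{proof}

The next lemma compares balanced exchanges on two different graphs.

\begin{lemma}\label{l:compare}
Consider two problems with the same agents, peaks and capacities, and with link sets $E$ and $E'$. Let $f$ and $f'$ be balanced in them, with losses $s$ and $s'$. Let $\varphi\ge0$ be such that under $f'$ no agent trades more than $\varphi$ in total on the links of $E'\setminus E$. Put
\[
R=\{i\in N: s_i>s_i'+\varphi\}.
\]
If every link of $E\setminus E'$ has an endpoint in $R$, then $R$ is empty.
\end{lemma}

\begin{proof}
Let $g$ agree with $f'$ on $E\cap E'$ and vanish elsewhere. It is an exchange in the first problem. Every $i\in R$ has $s_i>0$ and
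\begin{equation}\label{e:gain}
x_i(g)\ge b_i-s_i'-\varphi>x_i(f).
\end{equation}
Let $T$ be the set of agents $a$ with $g_{ia}>f_{ia}$ for some $i\in R$. Then (i) of Lemma~\ref{l:count} holds.

Take $a\in T$ and such an $i$. We have $ia\in E\cap E'$, $f_{ia}<u_{ia}$ and $f'_{ia}>0$. By (B1), $s_a=0$. This gives (iii), and also $a\notin R$.

For (ii), suppose $f_{ak}>g_{ak}$, so that $ak\in E$. If $ak\notin E'$, it has an endpoint in $R$, which must be $k$. If $ak\in E'$, then $f'_{ka}=g_{ka}<u_{ka}$, and (B2) for $f'$ at the pair $(k,a)$ gives $s_k'\le s_i'$. Moreover (B2) for $f$ at the pair $(i,a)$ gives $s_i\le s_k$. Hence
\[
s_k\ge s_i>s_i'+\varphi\ge s_k'+\varphi ,
\]
and again $k\in R$. So Lemma~\ref{l:count} applies, and it contradicts \eqref{e:gain} unless $R$ is empty.
\end{proof}

\begin{lemma}\label{l:balanced}
An exchange minimizes $\sum_i s_i^2$ if and only if it is balanced.
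\end{lemma}

\begin{proof}
If (B1) fails, a small increase of $f_{ia}$ lowers the objective. If (B2) fails, so does moving a small amount from $ak$ to $ai$. Thus minimizers are balanced. Lemma~\ref{l:compare} with $E'=E$ and $\varphi=0$, applied in both directions, shows that all balanced exchanges have the same losses. Hence all of them are minimizers.
\end{proof}

\subsection*{\underline{Link Strategyproofness}}

\begin{theorem}\label{t:sp}
For divisible goods, arbitrary capacities and every $\theta\ge0$, every equal losses mechanism is Pareto optimal, consistent and link strategyproof. Moreover, no coalition can make all of its members strictly better off by only hiding links.
\end{theorem}

\begin{proof}
A Pareto improvement would lower $\sum_i s_i^2$. For consistency, note that the restriction of $f$ to $N\setminus K$ is an exchange of the reduced problem with unchanged losses. A better exchange there, together with the trades of $K$, would improve on $f$. So the restriction is a minimizer, and the losses of a minimizer are unique.

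Now let agent $v$ misreport, changing the links from $E$ to $E'$ and the outcome from $f$ to $f'$. Every link in exactly one of $E$ and $E'$ contains $v$. The links of $E'\setminus E$ are precisely those of $E'$ that join $v$ to agents outside $A_v$. Let $\varphi$ be the total of $f'$ on them. The utility of $v$ changes from $b_v-s_v$ to $b_v-s_v'-(1+\theta)\varphi$. If this is a gain, then $s_v>s_v'+\varphi$, so $v$ belongs to the set $R$ of Lemma~\ref{l:compare}. But then the hypothesis of that lemma holds and $R$ is empty, a contradiction.

Finally, if a coalition only hides links, then $E'\subseteq E$ and we take $\varphi=0$. If all its members gain, they all lie in $R$. Every link of $E\setminus E'$ contains one of them, so Lemma~\ref{l:compare} gives the same contradiction.
\end{proof}

\subsection*{\underline{Consistency and Uniqueness}}

The converse rests on one observation. If two competitors are short by $d$ in total and their peaks allow it, a link between them removes the shortage by carrying $d/2$. Whoever bears more than half of the shortage would therefore invent that link.

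\begin{lemma}\label{l:three}
Let $\theta\ge0$, and let a mechanism be Pareto optimal and link strategyproof on uncapacitated problems with three agents $v,a,q$. Put $d=b_v+b_q-b_a$.
\begin{itemize}
\item[(a)] Suppose the graph is a triangle. If no peak exceeds the sum of the other two, then all losses are zero and $f_{vq}=d/2$. If $b_v\ge b_a+b_q$, then $f_{va}=b_a$ and $f_{vq}=b_q$.
\item[(b)] Suppose the links are $va$ and $qa$, and $d>0$. Then $s_a=0$ and $s_v+s_q=d$, and the losses are the same at all list profiles that produce this graph.
\item[(c)] If $\theta=0$, the selected exchange minimizes $\sum_i s_i^2$ in every such three-agent problem, whatever its graph.
\end{itemize}
\end{lemma}

\begin{proof}
(a) In each case there is an exchange with the stated properties, and it gives all three agents the most they can get. So its allocation is the only Pareto optimal one. On a triangle the allocation determines the exchange.

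(b) Since $d>0$, one of $v,q$ has a positive loss. Pareto optimality then gives $s_a=0$, and so $s_v+s_q=d$. Three profiles produce the graph: $P_0$, where neither of $v,q$ lists the other; $P_v$, where $v$ lists $q$ but not conversely; and $P_q$, where $q$ lists $v$ but not conversely. The profiles $P_0$ and $P_v$ differ only in the list of $v$. In both he trades only with $a$, who is on both lists. Link strategyproofness, applied in both directions, shows that $s_v$ is the same in both, and hence so is $s_q$. The same argument applies to $P_0$ and $P_q$.

(c) If the graph has at most one link, is a triangle, or is a path $v,a,q$ with $d\le0$, then one allocation is best for all agents and there is nothing to prove. So, after renaming the agents, we are in case (b). Condition (B1) holds. By Lemma~\ref{l:balanced} and symmetry, it remains to exclude the case $x_q>0$ and $s_v>s_q$.

In that case $s_v>d/2$, and $b_q=x_q+s_q<b_a+b_v$. By (b) we may assume that the profile is $P_q$. Let $v$, whose true list is $\{a\}$, report $\{a,q\}$. The graph becomes a triangle. If $b_v\le b_a+b_q$, then by (a) he trades $b_v-d/2>b_v-s_v=x_v$ with $a$. Otherwise he trades $b_a>b_a-x_q=x_v$ with $a$. Either way he gains.
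\end{proof}

\begin{theorem}\label{t:char}
Let $\theta=0$. A mechanism for uncapacitated problems with divisible goods is Pareto optimal, consistent and link strategyproof if and only if it is an equal losses mechanism.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{t:sp}. For the other, let $f$ be selected by a mechanism with the three properties. Pareto optimality gives (B1).

For (B2), let $ia$ be a link and let $f_{ak}>0$ with $k\ne i$. Let everybody except $i,a,k$ leave. The restriction of $f$ is an exchange of the reduced problem, with losses $s_i,s_a,s_k$. By consistency these are the losses that the mechanism assigns there, and by Lemma~\ref{l:three}(c) they minimize the sum of squares. So the restriction is balanced, and $s_i\le s_k$. Thus $f$ is balanced, and Lemma~\ref{l:balanced} completes the proof.
\end{proof}

\noindent\textbf{None of the three properties can be dropped.} The mechanism that never trades lacks only Pareto optimality. Serving the agents lexicographically in a fixed order is Pareto optimal and consistent.

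For consistency, modify an equal losses mechanism in one situation: with four agents, unit peaks and a star with three leaves, the center trades his unit with the leaf of lowest index. This is Pareto optimal, and it is still link strategyproof. By Theorem~\ref{t:sp} we need only check deviations from or to such a star. The agent in the position of the center gets $1$ truthfully if he has any true link, and can gain nothing if he has none. An agent in the position of a leaf gets $1$ truthfully if he has a true link to another leaf, and can gain nothing if he has no true link. If his only true link is to the center, hiding it leaves him utility $0$. So does inventing a link to another leaf. All losses are then zero, so the other two leaves absorb both his unit and the center's.

\subsection*{\underline{Peak Strategyproofness}}

Equal losses rewards an agent who inflates his peak. On bipartite networks the egalitarian mechanism elicits both peaks and links~\cite{bims}. On general networks, whether this can be done depends on $\theta$.

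\begin{theorem}\label{t:peak}
For divisible goods, a Pareto optimal mechanism that is peak strategyproof and link strategyproof exists if and only if $\theta\ge1$. For $\theta<1$ there is none even on uncapacitated problems with three agents. For $\theta\ge1$ and arbitrary capacities, any mechanism that maximizes $W=\sum_i\log(1+x_i)$ has the three properties.
\end{theorem}

A Lorenz dominant Pareto optimal allocation maximizes $W$, so the last mechanism gives the egalitarian allocation of~\cite{note}.

\begin{proof}
Let $\theta<1$, and suppose a mechanism has the three properties. Take the path $v,a,q$ with $b_a=1$ and $b_v=b_q=2$. Then $x_v+x_q=1$, and by symmetry we may assume $c:=x_q>0$. Lower the peak of $q$ to $c$. He still gets $c$, since otherwise he would gain by reporting $2$. So $v$ gets $1-c$, and by Lemma~\ref{l:three}(b) this is also true at the profile $P_q$. If $v$ now adds $q$ to his list, Lemma~\ref{l:three}(a) gives him utility $1-\theta c>1-c$, a contradiction.

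Let $\theta\ge1$, and let $f$ maximize $W$, with allocation $x$. It is Pareto optimal, and $x$ is unique by strict concavity. Suppose $x_v<b_v$. A reported peak of at most $x_v$ gives $v$ at most $x_v$. For a reported peak above $x_v$, the feasible set is unchanged near $f$. Then $f$ is still a local, hence a global, maximizer. This proves peak strategyproofness.

Now let $v$ misreport his list. Define $E'$, $f'$ and $\varphi$ as in the proof of Theorem~\ref{t:sp}, and put $x'=x(f')$. His new utility is at most $x_v'-2\varphi$. So suppose, for a contradiction, that $x_v'>x_v+2\varphi$. In particular $s_v>0$. Let $g$ agree with $f'$ on $E\cap E'$ and vanish elsewhere.

Consider the walks $v=i_0,a_1,i_1,a_2,\ldots$ in which $g>f$ on each link $i_{r-1}a_r$, $g<f$ on each link $a_ri_r$, and $i_r\ne v$ for $r\ge1$. Let $R$ be the set of agents that occur as some $i_r$, including $v$. Let $T$ be the set of those that occur as some $a_r$. Then (i) and (ii) of Lemma~\ref{l:count} hold.

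To \emph{push} along such a walk is to add $\varepsilon$ at each step of the first kind and subtract $\varepsilon$ at each step of the second kind. This changes allocations only at the two ends. Applied to $f$ with small $\varepsilon$, it respects the bounds on all links. If some $a\in T$ had $s_a>0$, pushing along a walk that ends at $a$ would be a Pareto improvement. So (iii) holds, and $v\notin T$.

Let $k\in R\setminus\{v\}$, and take a walk that ends with $i_r=k$. Pushing along it transfers $\varepsilon$ from $k$ to $v$, so the optimality of $f$ gives $x_k\le x_v$. The links of the first kind have $f'=g>0$. The links of the second kind avoid $v$, so they lie in $E'$ and have $f'=g<f\le u$. Hence, unless $x_k'=b_k$, the reverse push can be applied to $f'$, and the optimality of $f'$ gives $x_k'\ge x_v'$. In both cases $x_k'\ge x_k$. Passing from $f'$ to $g$ lowers the sum of all allocations by $2\varphi$ and raises none, so
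\[
\sum_{i\in R}\bigl(x_i(g)-x_i\bigr)\ge x_v'-x_v-2\varphi>0 .
\]
This contradicts Lemma~\ref{l:count}.
\end{proof}

\section{Model 2: Indivisible goods}
\label{s:model2}

With indivisible goods a loss can be caused by parity alone. The sum of the allocations is even, so if the sum of the peaks is odd, somebody must be short. We show that a mechanism may be unable to place this one unit without inviting a lie.

\subsection*{\underline{Pareto Optimality}}

We use the following standard consequence of Berge's augmenting path argument (compare Lemma~2 of~\cite{note}). We include the proof because we need it with capacities.

\begin{lemma}\label{l:max}
A Pareto optimal integral exchange minimizes the total loss $\sum_i s_i$ over integral exchanges.
\end{lemma}

\begin{proof}
Suppose $g$ has smaller total loss than $f$. On each link draw $g_{ij}-f_{ij}$ blue edges if this number is positive, and $f_{ij}-g_{ij}$ red edges otherwise. At each agent, pair blue ends with red ends as far as possible. This splits the edges into alternating trails. There are more blue edges than red, so some trail starts and finishes at unpaired blue ends. Add its blue edges to $f$ and remove its red edges. The result lies between $f$ and $g$ on every link. The agents at the ends of the trail gain, without exceeding their allocations under $g$, and nobody else is affected. So $f$ is not Pareto optimal.
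\end{proof}

\subsection*{\underline{Link Strategyproofness: Finite Capacity}}

\begin{theorem}\label{t:cap}
Let $U\ge1$ be an integer, let $\theta\ge0$, and let $m$ be an even integer with $m>2U(1+\theta)+1$. There are peaks for $m+4$ agents such that, with indivisible goods and all capacities equal to $U$, no lottery mechanism is Pareto optimal and link strategyproof. In particular, eight agents suffice when $U=1$ and $\theta=0$.
\end{theorem}

The construction has a large group $L$ and an agent $q$ with a small peak. If one member of $L$ is incompatible with $q$, every other agent can secure his own peak by hiding links, so that member must take the loss. He would then rather pretend to be compatible with $q$, who cannot trade with enough of $L$ to deter this.

\begin{proof}
The agents are a set $L$ of size $m$ and four others, $t,q,y,z$. Their peaks are
\[
b_i=(m+1)U+1\ \ (i\in L),\qquad b_t=m-1,\qquad b_q=2U,\qquad b_y=b_z=(m+1)U .
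\]
The sum of the peaks is odd, so every integral exchange has total loss at least $1$.

Let $G^*$ be the graph in which each member of $L$ is linked to all $m+3$ other agents, and whose only further links are $qy$, $qz$ and $yz$. In the profile $A^*$ every agent lists his neighbors in $G^*$. For $v\in L$, the profile $A^v$ is the same except that $v$ does not list $q$. Suppose a mechanism is Pareto optimal and link strategyproof.

\medskip
\noindent\underline{\textbf{Step 1:}} \emph{Exchanges in which only $v$ is short.}
Fix $v\in L$. Let $h$ put $U$ units on every link inside $L$ and on every link between $L$ and $\{y,z\}$. Under $h$, each member of $L$ lacks one unit, $y$ and $z$ lack $U$ units each, and $t$ and $q$ have nothing. For each agent $k\notin\{v,q\}$ we modify $h$ into an exchange $f^k$.
\begin{itemize}
\item For $k=t$: put $U$ units on each of $qy$ and $qz$, and one unit between $t$ and each member of $L\setminus\{v\}$.
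\item For $k\in\{y,z\}\cup(L\setminus\{v\})$: remove the $U$ units on $kv$, and put $U$ units on each of $tv$, $qk$ and $yz$. Choose $U$ members of $L\setminus\{v,k\}$, which is possible since $m-2\ge U$, and let each trade one unit with $q$. Let each of the other $m-1-U$ members of $L\setminus\{v\}$ trade one unit with $t$.
\end{itemize}
In both cases the capacities are respected, $v$ has loss $1$, and all other agents have loss $0$. The exchange $f^k$ uses neither $vq$ nor $vk$, and $f^t$ uses no link between $q$ and $L$.

\medskip
\noindent\underline{\textbf{Step 2:}} \emph{At $A^v$, agent $v$ takes the loss.}
Let an agent $k\notin\{v,q\}$ deviate from $A^v$ by removing $v$ from his list. Then $v$ has only $m+1$ links, so $x_v\le(m+1)U=b_v-1$. As $f^k$ is still feasible, Lemma~\ref{l:max} shows that every selected exchange has total loss $1$. This loss falls on $v$, so $k$ gets his peak with certainty.

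Let $q$ deviate from $A^v$ by reporting $\{y,z\}$. Each member of $L$ then has $m+1$ links besides his link to $t$, so
\[
\sum_{i\in L}x_i\le m(m+1)U+b_t=\sum_{i\in L}b_i-1 .
\]
As $f^t$ is still feasible, the total loss is $1$ and falls inside $L$. So $q$ gets his peak with certainty.

These deviations only hide links, so each gives the deviator utility equal to his peak. By link strategyproofness, every agent other than $v$ has expected loss $0$ at $A^v$. Hence the expected utility of $v$ at $A^v$ is at most $b_v-1$.

\medskip
\noindent\underline{\textbf{Step 3:}} \emph{Some member of $L$ invents a link.}
At $A^v$, agent $v$ can add $q$ to his list, which produces $A^*$. Taking expectations under the lottery selected at $A^*$, link strategyproofness requires
\[
\mathbb{E}[s_v]+(1+\theta)\,\mathbb{E}[f_{vq}]\ge1\qquad\text{for every }v\in L .
\]
At $A^*$ the total loss is $1$, by Step~1 and Lemma~\ref{l:max}, and $\sum_{v\in L}f_{vq}\le b_q=2U$. Summing over $L$ gives $m\le1+2U(1+\theta)$, contrary to the choice of $m$.
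\end{proof}

The eight-agent example also bounds how small the gain from lying can be. Suppose no deviation gains more than $\varepsilon$ in expectation. Step~2 then gives $v$ an expected loss of at least $1-7\varepsilon$, and Step~3 gives $4(1-8\varepsilon)\le3$. So for $U=1$ and $\theta=0$, every Pareto optimal mechanism allows a gain of at least $1/32$.

\subsection*{\underline{Link Strategyproofness: Unlimited Capacity}}

\noindent\textbf{Example:} Let $\Pi(i;a,c;j)$ be the uncapacitated problem formed by a triangle on $i,a,c$ and one more link $ij$. Each agent lists exactly his neighbors, $b_i=2$, and the other three peaks are $1$. If $i$ hides his link to $j$, the only Pareto optimal exchange has one unit on each of $ia$ and $ic$, and $i$ gets $2$. Under truthful reports the Lorenz dominant allocation is $(1,1,1,1)$. So the egalitarian lottery of~\cite{note} can be manipulated by hiding a single link. The same example rules out every Pareto optimal and consistent mechanism.

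\begin{theorem}\label{t:uncap}
For uncapacitated problems with indivisible goods, no lottery mechanism is Pareto optimal, consistent and link strategyproof. This holds even if the agents are drawn from a population of five, all peaks are at most $2$, and agents can only hide links.
\end{theorem}

\begin{proof}
Suppose there is such a mechanism. For each triple of agents, consider the problem in which all three list one another and have peak $1$. Some member has a positive loss with positive probability; call him \emph{exposed} in that triple.

We claim that if $i$ is exposed in $\{i,a,c\}$ and $j$ is a fourth agent, then in the unit-peak problem with lists
\begin{equation}\label{e:path}
A_i=\{a,j\},\qquad A_a=A_j=\{i\},
\end{equation}
agent $j$ has loss $1$ and agent $a$ has loss $0$ with certainty.

By the example, $i$ must get $2$ with certainty in $\Pi(i;a,c;j)$. Suppose $f_{ij}=1$ had positive probability there. Condition on this event and let $j$ leave. The reduced problem is the unit-peak triangle on $i,a,c$, so by consistency $i$ would have a positive loss with positive probability. Hence $f_{ij}=0$ and $f_{ia}=f_{ic}=1$ with certainty. Now let $c$ leave. The reduced problem is \eqref{e:path}, and consistency proves the claim.

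Five agents form ten triples, so some agent $i$ is exposed in two different triples. Write them as $\{i,a,c\}$ and $\{i,j,e\}$, with $j\notin\{a,c\}$ and $a\notin\{j,e\}$. By the claim for the first triple, $j$ has loss $1$ in problem \eqref{e:path}. By the claim for the second, with the roles of $a$ and $j$ exchanged, he has loss $0$. This is a contradiction.
\end{proof}

\section{Conclusion}
\label{s:concl}

When competitors can trade with each other, incentives restrict the choice of rationing rule. For divisible goods with free disposal and uncapacitated links, equal losses is the only Pareto optimal and consistent allocation rule that elicits the network. For indivisible goods with a finite common capacity, no Pareto optimal lottery mechanism elicits it.

Two cases with indivisible goods are not settled here. We do not know whether consistency can be dropped from the uncapacitated impossibility once larger problems are allowed. We also do not know whether the capacitated impossibility survives when agents can only hide links, since Step~3 of its proof uses an invented link.

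\end{document}
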